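# The Number of Thresholds in Optimal Estimation from Single-bit Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location parameter is estimated from single bits, each obtained by comparing a noisy sample with a threshold fixed in advance. The threshold distribution that minimizes the asymptotic error has been observed numerically to be sparse. We count its support points. Suppose the noise is logistic with scale $\sigma$ and the parameter lies in $[-L\sigma,L\sigma]$. As $L\to\infty$, the optimal design has $(1+o(1))L^2/(4\pi^2)$ distinct thresholds under the uniform prior, and $(1+o(1))L^2/(2\pi^2)$ under the minimax criterion. In both cases their positions follow a triangular law. For Gaussian noise we prove a lower bound of order $L\log L$. For Gaussian noise and a normal prior of variance $\tau^2$, the support is finite if and only if $\tau^2\le\sigma^2/2$. When $\tau/\sigma$ is large, at least order $(\tau/\sigma)^3$ of its points lie within one prior standard deviation of the mean.

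## I. INTRODUCTION

Encoder $i$ observes $X_i=\theta+\sigma Z_i$ and reports whether $X_i$ exceeds a threshold $t_i$. The $Z_i$ are independent with distribution function $\Psi$, and the encoders do not interact. Suppose the empirical distribution of the thresholds converges to a probability measure $\lambda$, called the *design*. Measure lengths in units of $\sigma$. The optimal asymptotic variance is then $1/K(\theta)$, where

$$K=\eta*\lambda,\qquad \eta=\frac{(\Psi')^2}{\Psi(1-\Psi)}.$$

This is shown for Gaussian noise in [1], and for a class of symmetric log-concave noises in [2]. Related design problems appear in [3], [4].

In [1] the average of $1/K$ under a normal prior is minimized numerically. The solution found has one atom when the noise is strong and a small number of atoms when it is weak. The same phenomenon is well known for binary-response experiments. Chaloner and Larntz [5] observed that Bayesian designs for logistic regression gain support points as the prior widens. Braess and Dette [6] proved, for Bayesian and maximin $D$-optimality, that the number of points is unbounded. Karlin [7] studied the corresponding finitely supported strategies in games with bell-shaped kernels. To our knowledge, the rate of growth has not been determined in these design problems.

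Since one threshold is informative over a distance of about $\sigma$, one might expect the count to be linear in the parameter range. We show that it is quadratic for logistic noise on an interval, and we find the constant and the limiting distribution of the thresholds (Theorem 2). For Gaussian noise we prove superlinear lower bounds. We also show that the design considered in [1] has infinite support as soon as the prior variance exceeds $\sigma^2/2$ (Theorem 6).

The closest methods come from the amplitude-constrained Gaussian channel. There, support points were bounded from above by counting zeros of an analytic function [8]. Superlinear growth was predicted in [9], and a superlinear lower bound was obtained in [10] from the limited accuracy of finite mixtures. We use both the zero-counting and the approximation ideas. The new ingredient, which makes our two bounds meet, is an exact formula for a product of the primal and dual functions (equation (9) and Lemma 5). Cancelling poles by means of stationarity conditions is a device that goes back to Stieltjes [11, Sec. 6.7].

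## II. OPTIMAL THRESHOLD DESIGNS

Throughout, the noise is logistic or Gaussian and $\sigma=1$. We scale $\eta$ so that $\int\eta=1$, which does not affect the optimal designs. In both cases $\eta$ is even and positive on $\mathbb R$, and it is analytic with exponential decay in a strip around $\mathbb R$.

Let $E=[-L,L]$. For $0<p<\infty$, a design is *$p$-optimal* if it minimizes $\int_EK^{-p}$. For $p=0$ the objective is $-\int_E\log K$, and for $p=\infty$ it is $\max_E1/K$. Thus $p=1$ is the average error under the uniform prior, $p=0$ is Bayesian $D$-optimality, and $p=\infty$ is the minimax error. Under the prior $\mathcal N(0,\tau^2)$ the objective is $\int g^2/K$, where $g(\theta)=e^{-\theta^2/4\tau^2}$.

We drop the constraint $\lambda(\mathbb R)=1$. By homogeneity and the relation $\int K=\lambda(\mathbb R)$, the optimal designs are, up to a positive factor, the positive measures that solve the following problems:

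$$\text{minimize }\int_EH(K)+\int_{E^c}K,\qquad H(k)=\int_1^k(1-s^{-p-1})\,ds\qquad(p<\infty),\tag{1}$$

$$\text{minimize }\lambda(\mathbb R)\ \text{ subject to }K\ge1\text{ on }E\qquad(p=\infty),\tag{2}$$

$$\text{minimize }\int\frac{(K-g)^2}{K}\qquad(\text{normal prior}).\tag{3}$$

We use this normalization from now on, and write $N(I)$ for the number of support points of $\lambda$ in $I$. The next statement is the usual equivalence theorem of optimal design.

**Proposition 1:** Each problem has a solution. For (1) and (3) it is unique and symmetric. For every solution there is a $w$ such that the real-analytic function

$$S=1-\eta*w$$

is nonnegative on $\mathbb R$ and vanishes on the support of $\lambda$. Here $w=K^{-p-1}\mathbf 1_E$ in (1), and $w=g^2/K^2$ in (3). In (2), $w$ is a positive measure on the finite set $\{\theta\in E:K(\theta)=1\}$. In (1) and (2) the support of $\lambda$ is finite.

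*Proof:* In (1) and (3), a minimizing sequence has bounded mass, and a vague limit is optimal by Fatou's lemma. Strict convexity and analyticity determine $K$. This determines $\lambda$, since $\widehat\eta$ has isolated zeros. Adding a small atom at $t$ gives $S(t)\ge0$. In particular $w$ is uniformly locally integrable, so $S$ is analytic. Rescaling $\lambda$ gives $\int S\,d\lambda=0$.

For (2), apply the minimax theorem to the continuous kernel $\eta(t-\theta)$ on $(\mathbb R\cup\{\infty\})\times E$, and divide both optimal strategies by the value of the game.

In (1) and (2), the analytic functions $S$ and $1-K$ tend to $1$ at infinity, so they have finitely many real zeros. □

Below, $c$ and $C$ denote positive constants that may depend on $p$, but not on $L$ or $\tau$.

## III. LOGISTIC NOISE

In this section $\Psi(x)=1/(1+e^{-x})$, so that $\eta(x)=\Psi'(x)=1/(4\cosh^2(x/2))$.

**Theorem 2:** Fix $p\in[0,\infty]$. Let $\alpha=1/2$ if $p<\infty$, and $\alpha=1$ if $p=\infty$. Every $p$-optimal design is supported in $[-L,L]$. As $L\to\infty$, uniformly over intervals $I\subset[-L,L]$,

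$$N(I)=\frac{\alpha}{2\pi^2}\int_I(L-|t|)\,dt+o(L^2).$$

For $p=\infty$ the error is $O(L\log L)$. In particular, the number of thresholds is asymptotic to $L^2/(4\pi^2)$ for every finite $p$, and to $L^2/(2\pi^2)$ for $p=\infty$.

### A. Counting the Thresholds

Outside $E$, the function $S\ge0$ increases strictly with the distance from $E$. Hence the thresholds $t_1,\dots,t_N$ lie in $E$. We assume that $L$ is large and write

$$d=d(x)=(L-|x|)_+,\qquad \kappa(x)=\frac1{4\sinh^2(x/2)}=-\eta(x+i\pi).$$

The function $\eta$ has period $2\pi i$. For $|y|<\pi$,

$$|\eta(x+iy)|=\frac1{2(\cosh x+\cos y)}\le\min\left\{\kappa(x),\frac{\eta(x)}{\cos^2(y/2)}\right\}.\tag{4}$$

The central object is the product

$$\Pi(z)=S(z)\bigl(1-K(z+i\pi)\bigr).$$

The second factor has double poles at the $t_j$, where $S$ has zeros of order at least two. Thus $\Pi$ is analytic for $|\operatorname{Im}z|<\pi$. On the real line,

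$$\Pi=S\cdot(1+\kappa*\lambda)\ge S\ge0.\tag{5}$$

The theorem follows from two lemmas, proved in the next subsections.

**Lemma 3:** For all real $x$ and $|y|<\pi$,

$$|K(x)-1|\le Ce^{-\alpha d},\qquad |S(x+iy)|\le C(\pi-|y|)^{-2}e^{-(1-\alpha)d}.$$

**Lemma 4:** There are a constant $d_0$ and a number $0\le\Delta=o(L)$ such that

$$\Pi(x)\ge e^{-d-\Delta}\quad\text{on }J=\{2\le|x|\le L-d_0\}.$$

For $p=\infty$ one may take $\Delta=O(1)$.

*Proof of Theorem 2:* Let $\nu=\sum_j\delta_{t_j}$. For $\pi/2\le h\le\pi$ set

$$\mathcal B_h(z)=\prod_j\tanh^2\frac{\pi(z-t_j)}{4h},\qquad G_h(x)=\log\left|\coth\frac{\pi x}{4h}\right|.$$

Then $|\mathcal B_h|=1$ on $\operatorname{Im}z=\pm h$, while $\log\mathcal B_h=-2G_h*\nu$ on $\mathbb R$. Also $\int G_h=\pi h$.

If $f$ is bounded and analytic on $|\operatorname{Im}z|\le h$ and real on $\mathbb R$, subharmonicity gives

$$\log|f(x)|\le\int P_h(x-s)\log|f(s+ih)|\,ds,\qquad P_h(s)=\frac1{2h\cosh(\pi s/2h)}.\tag{6}$$

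Here $P_h$ is a probability density, and $P_h*d=d+O(1)$ because $d$ is 1-Lipschitz.

Apply (6) with $h=\pi$ to $(1-K(z+i\pi))\mathcal B_\pi(z)$. The first factor is at least $1$ on $\mathbb R$, so Lemma 3 gives

$$2G_\pi*\nu\ge\alpha d-C.\tag{7}$$

Next apply (6) with $h=\pi(1-1/L)$ to $S/\mathcal B_h$. By (5) and the two lemmas,

$$2G_h*\nu\le\alpha d+\Delta+C\log L+\log(1+\kappa*\lambda)\quad\text{on }J.\tag{8}$$

Each atom has mass at most $4K(t_j)\le C$, so $(1+\kappa*\lambda)^{1/3}\le1+C\sum_j|x-t_j|^{-2/3}$. By Jensen's inequality, the last term in (8) has integral at most $C\log(N+1)$ over any unit interval.

Every unit subinterval of $E$ is within bounded distance of a unit subinterval of $J$. By (8), it contains at most $C(L+\log(N+1))$ thresholds. Summing gives $N=O(L^2)$, so each unit interval contains $O(L)$ thresholds. Since $G_h$ has exponential tails, for both values of $h$ and every interval $I\subset E$,

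$$\int_{I\cap J}G_h*\nu=\pi^2N(I)+O(L).$$

Integrating (7) and (8) over $I\cap J$ now yields

$$-CL\le2\pi^2N(I)-\alpha\int_Id\le CL(\Delta+\log L).\qquad\square$$

### B. The Minimax Design

*Proof of Lemmas 3 and 4 for $p=\infty$:* Both $\lambda$ and $w$ have finite support, so $\Pi$ is a rational function of $e^z$. The poles of $S$ are double and lie at $\theta+i\pi$ for $\theta\in\operatorname{supp}w$. At such a $\theta$ we have $K=1$, and the zero of $K-1$ is at least double unless $\theta=\pm L$.

Therefore the only possible poles of $\Pi$, modulo $2\pi i$, are simple poles at $\pm L+i\pi$. Since $\Pi\to1$ as $\operatorname{Re}z\to\pm\infty$,

$$\Pi(z)=\frac{\cosh z+a}{\cosh z+\cosh L}\tag{9}$$

for some real $a$. From $\Pi(0)\ge0$ we get $a\ge-1$, which proves Lemma 4.

Evaluating (9) at $\theta+i\pi$, for $|\theta|<L$ outside the support of $w$, gives

$$0\le(1+\kappa*w)(\theta)\,(K(\theta)-1)=\frac{\cosh\theta-a}{\cosh L-\cosh\theta}.$$

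Thus $|K-1|\le Ce^{-d}$ for $d\ge1$. The function $K$ is bounded elsewhere, because $|K'|\le K$ and $K$ decreases away from $E$. The bound on $S$ follows from (4) and $\eta*w\le1$. □

### C. The Bayes Design

Now let $p<\infty$. The function $S$ is no longer rational, but $\Pi$ still has an exact representation. Put $v=1-w$, so that $S=\eta*v$ and $v=1$ outside $E$. Define

$$B(k,k_0)=(p+1)\int_{k_0}^k(s-k_0)s^{-p-2}\,ds\ge0,\qquad F=B(K,1)\mathbf 1_E.$$

**Lemma 5:** There is a real number $\gamma$ such that

$$\Pi=\eta*W,\qquad W=\begin{cases}\gamma-F&\text{on }E,\\1&\text{on }E^c.\end{cases}\tag{10}$$

For $|x|<L$, let $b(x)=\gamma+H(K(x))$ and $D_x=W+(K(x)-1)v-b(x)$. Then

$$D_x(\theta)=\begin{cases}-B(K(\theta),K(x))&\theta\in E,\\K(x)-b(x)&\theta\notin E,\end{cases}\qquad \int\kappa(\theta-x)D_x(\theta)\,d\theta=b(x).\tag{11}$$

*Proof:* Integration by parts gives $S(z)=1+\int\Psi(z-\theta)\,dv(\theta)$, where $dv$ includes the jumps at $\pm L$. Define $W$ by $W(-\infty)=1$ and $dW=(1-K)\,dv$. Then

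$$\Pi(z)-(\eta*W)(z)=-K(z+i\pi)+\int\Psi(z-\theta)\bigl(K(\theta)-K(z+i\pi)\bigr)\,dv(\theta).$$

Write $\zeta=e^z$. In the integrand, the pole of $\Psi(z-\theta)=\zeta/(\zeta+e^\theta)$ is cancelled by the second factor. The right side is therefore a polynomial of degree at most $2N$ divided by $\prod_j(\zeta-e^{t_j})^2$, and it vanishes at $\zeta=0$. The left side is regular at each $t_j$, so both sides vanish identically. Letting $z\to+\infty$ shows that $W=1$ to the right of $E$. Inside $E$ we have $dW=-dF$. This proves (10).

The formula for $D_x$ follows from $dD_x=(K(x)-K)\,dv$ and the identity $B(k,1)+H(k)=(k-1)(1-k^{-p-1})$. By (10),

$$b(x)+(\eta*D_x)(z)=S(z)\bigl(K(x)-K(z+i\pi)\bigr).$$

Take $z=x+i(\pi-s)$ and let $s\downarrow0$. Since $dv$ has a bounded density near $x$, we have $S(z)=O(\log(1/s))$, and the right side tends to zero. Since $D_x$ vanishes to second order at $x$, (4) justifies dominated convergence on the left. This gives (11). □

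*Proof of Lemma 3 for $p<\infty$:* From $\Pi(0)\ge0$ and (10) we get $\gamma\ge-Ce^{-L}$. Put

$$T(x)=\int_{E^c}\kappa(\theta-x)\,d\theta\le\frac2{e^d-1}.$$

By (11), $b\le(K-b)T$, and hence

$$\gamma+H(K)\le KT.$$

For $d\ge2$ we have $T<1/3$. Since $H(k)/k\to1$ as $k\to\infty$ and $H(k)\to\infty$ as $k\to0$, it follows that $c\le K\le C$ there. By $|K'|\le K$, these bounds extend to all of $E$. The displayed inequality then gives $\gamma\le Ce^{-L}$ at $x=0$, and $H(K)\le Ce^{-d}$ for $d\ge2$. Together with (10), this shows that on all of $\mathbb R$,

$$|\gamma|\le Ce^{-L},\qquad |K-1|+|v|\le Ce^{-d/2},\qquad S\le\Pi\le Ce^{-d}.\tag{12}$$

The bound on $S(x+iy)$ follows from (4) and $\eta*|v|\le Ce^{-d/2}$. □

It remains to show that the negative term $-F$ in (10) does not cancel the contribution of $E^c$ too precisely.

*Proof of Lemma 4 for $p<\infty$:* In the first three steps, $o(\cdot)$ refers to $d=d(x)\to\infty$, uniformly in $L$. For $d\ge1$ define

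$$\mathcal E(x)=\int\frac{(v(\theta)-v(x))^2}{\sinh^2(\theta-x)}\,d\theta.$$

The part of this integral over $E^c$ lies between $ce^{-2d}$ and $Ce^{-2d}$. On $E$, the numerator is comparable to $B(K(\theta),K(x))$.

*1) Oscillation dominates amplitude:* We claim that

$$v(x)^2+S(x)^2=o(\mathcal E(x)).\tag{13}$$

Let $\varphi_\delta$ be the $\mathcal N(0,\delta^2)$ density, with $\delta\le1$. Then $\varphi_\delta(y)\le C\delta/\sinh^2y\le C\delta\kappa(y)$. Since $\widehat\eta(\omega)=\pi\omega/\sinh\pi\omega$, we can write

$$\varphi_\delta=q_\delta*\eta,\qquad q_\delta(y)=\frac1{2\pi}\int_{-\pi}^\pi\varphi_\delta(y+is)\,ds.$$

The kernel $q_\delta$ has integral one and Gaussian tails. For fixed $\delta$, (12) gives $\varphi_\delta*\lambda=q_\delta*K\to1$. Hence $\liminf\kappa*\lambda\ge c/\delta$ for every $\delta$, that is, $\kappa*\lambda\to\infty$.

By (5) and (12), $S=o(e^{-d})$. It follows that $\varphi_\delta*v=q_\delta*S=o(e^{-d})$. Finally, Jensen's inequality gives $|v-\varphi_\delta*v|^2\le C\delta\mathcal E$. Since $\mathcal E\ge ce^{-2d}$ and $\delta$ is arbitrary, (13) follows. In particular, $(K-1)^2$, $F$ and $H(K)$ are all $o(\mathcal E)$.

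*2) A differential inequality:* Let $\chi(y)=e^{-|y|}$ and $r=\chi-\eta$, so that $0\le r(y)\le2e^{-2|y|}$. The even function $Y=\chi*(W-\gamma)$ satisfies, on $(-L,L)$,

$$Y''=Y+2F,\qquad \Pi=\gamma+Y+r*F-(1-\gamma)\,r*\mathbf 1_{E^c}.\tag{14}$$

By Cauchy–Schwarz, $|\chi*v|\le S+C|v|+C\sqrt{\mathcal E}$. Together with (13), this gives

$$(\chi*D_x)(x)=Y+(K-1)\,\chi*v-2H(K)=Y+o(\mathcal E).\tag{15}$$

Subtract (11). Since $\kappa-\chi$ is comparable to $1/\sinh^2$,

$$Y-\gamma+o(\mathcal E)=\int(\chi-\kappa)(\theta-x)D_x(\theta)\,d\theta\ge c\mathcal E-Ce^{-2d}.$$

Writing $\gamma_-=\max\{-\gamma,0\}$, we conclude that for large $d$,

$$\mathcal E\le C(Y_++\gamma_-+e^{-2d}),\qquad F=o(Y_++\gamma_-+e^{-2d}).\tag{16}$$

*3) A bound near the endpoints:* We claim that there are constants $c_0,d_0>0$ with

$$\min\{Y,\Pi\}\ge c_0e^{-2d}\qquad\text{for }d_0\le d\le L/4.\tag{17}$$

Let $x=L-d$, and let $\psi$ be either $\chi$ or $\eta$. The ratio $\kappa/\psi$ decreases in $|y|$. At infinity it equals $1+a_\psi e^{-|y|}+O(e^{-2|y|})$, where $a_\chi=2$ and $a_\eta=4$. With $m=\kappa(d)/\psi(d)$, (11) gives

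$$m(\psi*D_x)(x)-b(x)=\int(m\psi-\kappa)(\theta-x)D_x(\theta)\,d\theta.$$

Both factors of the integrand are nonpositive for $|\theta-x|\le d$, and both are nonnegative outside $E$. The range $\theta\ge L+1$ contributes at least $ce^{-2d}$.

On the remaining range $-L\le\theta<x-d$, the first factor lies between $0$ and $Ce^{-d}e^{-(x-\theta)}$. There $|D_x|\le C$, and by (12) also $|D_x|\le Ce^{-d}$ when $\theta\ge-x$. This range therefore contributes $O(e^{-3d}+e^{-d-2x})=O(e^{-3d})$.

Since $b\ge\gamma\ge-Ce^{-4d}$, we obtain $(\psi*D_x)(x)\ge ce^{-2d}$ once $d_0$ is large. For $\psi=\chi$, (15) and (16) give the claim for $Y$. For $\psi=\eta$, the left side equals $\Pi+(K-1)S-b\le C\Pi+Ce^{-4d}$, which gives the claim for $\Pi$.

*4) Propagation to the center:* Fix a small $\epsilon<\min\{c_0/2,1/12\}$, and let $M=Y(0)_++\gamma_-$. By (16), there is a $d_\epsilon$ such that

$$2F\le\epsilon(Y_++\gamma_-+e^{-2d})\qquad\text{for }0\le x\le L-d_\epsilon.$$

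On this interval $Y''\le(1+\epsilon)Y_++\epsilon\gamma_-+\epsilon e^{-2d}$. The function

$$U(x)=M\cosh((1+\epsilon)x)+\epsilon e^{-2(L-x)}$$

satisfies the reverse inequality, with $U(0)>Y(0)$ and $U'(0)>Y'(0)=0$. As long as $U>Y$, the difference $U-Y$ is convex. Hence $Y\le U$ on the whole interval. Comparing with (17) at $d=\sqrt L$ gives, for large $L$,

$$M\ge e^{-(1+2\epsilon)L}.\tag{18}$$

The bound $Y\le U$ and the boundedness of $F$ also give $F\le C\epsilon Me^{(1+\epsilon)|x|}+C_\epsilon e^{-2d}$ on $E$. Therefore

$$(r*F)(0)\le C\epsilon M+C_\epsilon Le^{-2L}\le M/4,$$

provided that $\epsilon$ is small and $L$ is large.

Now $\Pi(0)\ge0$ and (14) imply $\gamma+Y(0)\ge-M/4$. By the definition of $M$, this forces $Y(0)>0$ and $\gamma_-\le2Y(0)$, so $Y(0)\ge M/3$. Since $Y''\ge Y$, we have $Y(x)\ge Y(0)\cosh x$. Using (14) once more,

$$\Pi(x)\ge Y(0)(\cosh x-2)-Ce^{-2d}.$$

By (18), $\Pi\ge ce^{-d-2\epsilon L}$ when $|x|\ge2$ and $d\ge3\epsilon L$. For $d_0\le d\le3\epsilon L$, (17) gives $\Pi\ge c_0e^{-d-3\epsilon L}$. Since $\epsilon$ is arbitrarily small, the lemma follows. □

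**Example 1:** Divide (11) by $T(x)$ and let $x\uparrow L$. This gives $\gamma+H(K(L))=K(L)$. For $p=1$ it reads $1/K(L)=2-\gamma$, while $K(0)=1+O(e^{-L/2})$. So the design that is optimal for the uniform prior has twice as much variance at the endpoints as at the center, up to an exponentially small error.

## IV. GAUSSIAN NOISE

Now $\eta(z)$ is proportional to $\phi^2(z)/(\Phi(z)\Phi(-z))$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. This kernel has no imaginary period, so the identities above are not available. Its poles still force a superlinear count.

**Theorem 6:** Assume that the noise is standard normal.

(i) For each $p\in[0,\infty]$ and all large $L$, every $p$-optimal design has at least $cL\log L$ thresholds.

(ii) Under the prior $\mathcal N(0,\tau^2)$, the optimal design has finite support if $\tau^2\le1/2$, and unbounded support otherwise.

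(iii) Under the same prior with $\tau$ large, $N([x-C,x+C])\ge c\tau^2$ for every $|x|\le c\tau^2$. In particular $N([-\tau,\tau])\ge c\tau^3$, where the count may be infinite.

Parts (i) and (iii) rest on the following lemma.

**Lemma 7:** For every $A\ge1$ there are $\ell\ge1$ and $c,C>0$ with the following property. Suppose that $\lambda\ge0$ and $\int e^{-t^2/4}\lambda(dt)\le A$. Let $f$ be entire, with $|f(z)|\le Ae^{|z|^2}$ everywhere and $f\ge1/A$ on $[0,1]$. If $\int_0^1|\eta*\lambda-f|\le\epsilon$, then

$$N([-\ell,\ell])\ge c\log(1/\epsilon)-C.$$

*Proof:* We use two classical facts [12, Secs. 7.12, 7.13]. First, $1-\Phi(z)\sim\phi(z)/z$ at infinity, uniformly in closed subsectors of $|\arg z|<3\pi/4$. Second, $\Phi$ has infinitely many zeros, and their arguments tend to $\pm\pi/4$. Thus every horizontal strip contains finitely many poles of $\eta$, and $|\eta(z)|=O(|z\phi(z)|)$ at its two ends.

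At a large zero $z$ of $\Phi$, the kernel $\eta$ has a simple pole whose residue is a positive multiple of $\phi(z)\sim z$. The residue at the mirror pole $-\bar z$ has the same imaginary part. We can therefore fix a line $\operatorname{Im}z=y_0$ that contains poles, all of whose residues have positive imaginary part. Fix $\delta>0$ such that no other pole lies within $2\delta$ of this line.

We may assume that $\epsilon\le1/(2A)$, so that $\int_0^1K\ge1/(2A)$. Since $\eta(x-t)\le Ce^{-t^2/3}$ for $x\in[0,1]$, there is an $a_0=a_0(A)$ with $\lambda([-a_0,a_0])\ge c$. Let $\Gamma_a$ be the boundary of the rectangle $[-a,a]\times[y_0-\delta,y_0+\delta]$. For a large fixed $a_1$, the imaginary part of the residue formula gives

$$\left|\oint_{\Gamma_a}(K-f)\,dz\right|\ge c\tag{19}$$

whenever $a\in[a_1,a_1+1]$ and $K$ is meromorphic near the rectangle with no pole on $\Gamma_a$.

Choose $R>1$ so that all these contours lie in $|z|<R$. Choose $\ell\ge\max\{1,a_0\}$ so that $|\eta(z-t)|\le e^{-t^2/4}$ for $|z|\le2R$ and $|t|>\ell$. We may assume that $n=N([-\ell,\ell])$ is finite. Then $K$ is meromorphic in $|z|<2R$.

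Let $z_1,\dots,z_m$ be the poles of $\eta$ in $|z|\le2R+\ell$. Put $Q(z)=\prod_{j,k}(z-t_j-z_k)$, where $t_j$ ranges over the $n$ support points. The function $Q\cdot(K-f)$ is analytic and bounded by $C^{n+1}$ in $|z|<2R$. Its $L^1$ norm on $[0,1]$ is at most $C^n\epsilon$. By Cauchy's bound on the derivative, its maximum on $[0,1]$ is at most $C^{n+1}\sqrt\epsilon$. The two-constants theorem [13, Sec. 4.3] then gives

$$|Q\cdot(K-f)|\le C^{n+1}\epsilon^\beta\quad\text{for }|z|\le R,$$

with $\beta=\beta(R)>0$.

By averaging logarithms over $a\in[a_1,a_1+1]$, we can choose $a$ such that $\prod_{j,k}|a\pm\operatorname{Re}(t_j+z_k)|\ge C^{-n}$ for both signs. On the horizontal sides of $\Gamma_a$, every factor of $Q$ has modulus at least $\delta$. Hence $|Q|\ge C^{-n}$ on $\Gamma_a$, and (19) yields $c\le C^{n+1}\epsilon^\beta$. □

*Proof of Theorem 6:* We will use the bound $\lambda(I)\le C\int_IK$, which holds for all unit intervals $I$.

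*(i)* In (1), Lebesgue measure on $E$ has bounded cost. So the optimum satisfies $\int_EH(K)+\int_{E^c}K\le C$. It follows that $\lambda$ is uniformly bounded on unit intervals, that $K\le C$, and that $\int_E(K-1)^2\le C$.

In (2), Lebesgue measure on $E$ plus atoms of a fixed large mass at $\pm L$ is feasible. Hence $\int_E(K-1)+\int_{E^c}K\le C$, and $\lambda$ is again uniformly bounded on unit intervals.

In both cases $\int_E|K-1|\le C\sqrt L$. Take $cL$ disjoint intervals of length $2\ell$ in $E$. On at least half of them, Lemma 7 applies after translation, with $f=1$ and $\epsilon=C/\sqrt L$.

*(ii)* The kernel $\eta(x)$ is comparable to $(1+|x|)e^{-x^2/2}$. Since $\lambda$ is symmetric, $K(x)\ge c_\tau|x|e^{-x^2/2}$ for large $|x|$. If $\tau^2\le1/2$, then $w=g^2/K^2\to0$ at infinity. So $S\to1$, and $S$ has finitely many real zeros.

If the support is bounded, then $K(x)\le C_\tau e^{-x^2/2+C_\tau|x|}$. For $\tau^2>1/2$ this gives $w\to\infty$, which contradicts $\eta*w\le1$.

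*(iii)* We first construct a design whose cost in (3) is at most $e^{-c\tau^2}$. Write $\mathcal Tf=f-\eta*f$. Choose $\delta\in(0,1)$ so that $|1-\widehat\eta(z)|\le1/4$ whenever $|\operatorname{Re}z|,|\operatorname{Im}z|\le\delta$. Then $|1-\widehat\eta|\le3$ on the whole strip $|\operatorname{Im}z|\le\delta$. Fourier inversion and a shift of contour give

$$\mathcal T^jg(x)=g(x)\,\mathbb E\left(1-\widehat\eta\left(\xi+\frac{ix}{2\tau^2}\right)\right)^j,\qquad \xi\sim\mathcal N\left(0,\frac1{2\tau^2}\right).$$

Thus $|\mathcal T^jg|\le(4^{-j}+2\cdot3^je^{-\delta^2\tau^2})g$ for $|x|\le2\delta\tau^2$.

Let $m=\lfloor\delta^2\tau^2/3\rfloor$ and $u=\sum_{j=0}^{m-1}\mathcal T^jg$. Then $\eta*u=g-\mathcal T^mg$ and $|u|\le2^m$. Take the density equal to $u$ on $|t|\le2\delta\tau^2$ and to $g$ elsewhere. For large $\tau$ it lies between $g/2$ and $2g$. Its convolution $K_0$ with $\eta$ therefore satisfies $cg\le K_0\le2\eta*g$.

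For $|x|\le\delta\tau^2$,

$$|K_0-g|\le|\mathcal T^mg|+2^{m+1}\int_{|y|>\delta\tau^2}\eta\le e^{-c\tau^2}g.$$

For $|x|>\delta\tau^2$, the integrand in (3) is at most $2\eta*g+Cg$, whose integral over that region is exponentially small in $\tau^2$. Hence the optimal cost is at most $\epsilon_0=e^{-c\tau^2}$.

For the optimal design, $K\le2g+(K-g)^2/K$. So on every unit interval $I$,

$$\int_IK\le2\int_Ig+\epsilon_0,\qquad \int_I|K-g|\le\left(\epsilon_0\int_IK\right)^{1/2}.$$

If $|x|\le c_1\tau^2$ with $c_1$ small, then $g(x)\ge\sqrt{\epsilon_0}$ and $g(x+t)\le g(x)e^{|t|}$. Lemma 7 now applies to the measure $\lambda(x+\cdot)/g(x)$ and the function $f(z)=g(x+z)/g(x)$, with an absolute constant $A$ and $\epsilon=C\epsilon_0^{1/4}$. □

Theorems 2 and 6 concern exact optimizers, and nearly optimal designs can be much smaller. For logistic noise, Poisson summation shows that an infinite uniform grid of spacing $a\le1$ makes $K$ constant up to a relative error $O(a^{-1}e^{-2\pi^2/a})$. This is a likely reason why the quadratic growth is hard to see numerically.

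For Gaussian noise we have not proved matching upper bounds. We also leave open whether the unbounded support in Theorem 6(ii) is always discrete.
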